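# Homogeneous Collections and the Privacy of Anonymized Reports

Claude

*Autonomous unpublished manuscript*

## 1 Differential privacy

A **collection** is a vector of $n\ge2$ records from a finite set $\mathcal D$. Put $m=n-1$. We compare collections
$$\mathbf x=(x,z_1,\dots,z_m),\qquad \mathbf x'=(x',z_1,\dots,z_m)$$
that share all records but one. The pair is **homogeneous** if $z_1=\dots=z_m$. The common value need not be $x$ or $x'$.

Let $A$ be a randomized query that ignores the order of the records. Its **privacy ratio** is $\pi(s)=\mathsf P[A(\mathbf x')=s]/\mathsf P[A(\mathbf x)=s]$. Write $u^\pm=\max(\pm u,0)$. For $\epsilon\ge0$, the amount by which $\pi$ exceeds $e^\epsilon$ is measured by
$$\delta=\delta(\epsilon;\mathbf x,\mathbf x'):=\mathsf E\big(\pi(A(\mathbf x))-e^\epsilon\big)^+=\max_S\big\{\mathsf P[A(\mathbf x')\in S]-e^\epsilon\,\mathsf P[A(\mathbf x)\in S]\big\}.\tag{1.1}$$

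**Definition.** The **privacy profile** $\delta_n(\epsilon)$ is the maximum of (1.1) over all pairs. The **homogeneous profile** $\delta_n^h(\epsilon)$ is the maximum over homogeneous pairs.

The query is $(\epsilon,d)$-differentially private exactly when $\delta_n(\epsilon)\le d$. Clearly $\delta_n^h\le\delta_n$. Our subject is the reverse comparison at finite $n$, for queries that randomize each record and then anonymize the results.

## 2 Anonymized reports

### 2.1 Randomization

A **randomizer** $R$ turns a record $x$ into a report with law $P_x$ on a finite set $\mathcal Y$. We assume throughout that every $P_x(y)$ is positive. The query $A$ randomizes the records independently and releases the number of occurrences of each report. This is the single-message shuffle model.

For $\epsilon_0,\delta_0\ge0$, call $R$ **$(\epsilon_0,\delta_0)$-private** if
$$\sum_y\big(P_x(y)-e^{\epsilon_0}P_z(y)\big)^+\le\delta_0\qquad\text{for all }x,z.$$
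Every $R$ is $(\log K,0)$-private, where $K:=\max_{x,z,y}P_x(y)/P_z(y)$.

Our main example is **bit vector randomization**. Here $\mathcal D=\mathcal Y=\{0,1\}^L$, and each bit is flipped independently with probability $q\in(0,1/2)$. With $p=1-q$, we have $K=(p/q)^L$.

### 2.2 Homogeneous pairs

Given $x,x'$ and $\epsilon$, set
$$\tau=e^\epsilon,\qquad \nu=P_{x'}-\tau P_x,\qquad \ell_z=\nu/P_z,\qquad \alpha_\pm=\sum_y\nu^\pm(y).$$
Then $\delta\le\alpha_+\le1$ and $\alpha_-=\alpha_++\tau-1\le\tau$. If $Y\sim P_z$, then $\mathsf E\,\ell_z^\pm(Y)=\alpha_\pm$, whatever $z$ is.

Relative to the law of $A(z,\dots,z)$, the law of $A(x,z,\dots,z)$ has density $\frac1n\sum_{i=0}^mP_x(y_i)/P_z(y_i)$ at the counts of $y_0,\dots,y_m$. This gives the known formula [1, 11] for a homogeneous pair:
$$\delta=\mathsf E\Big(\frac1n\sum_{i=0}^m\ell_z(Y_i)\Big)^+,\qquad Y_0,\dots,Y_m\overset{\rm iid}\sim P_z.\tag{2.1}$$

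### 2.3 Comparing general and homogeneous pairs

Zhilyaev and Zeber [15] set out to reduce the privacy of anonymized bit vectors to a homogeneous collection. Their Proposition 6.1 treats $L=1$. It bounds a ratio of consecutive probabilities, sufficiently far below the mean, by the corresponding ratio for the all-zero collection after a shift of two counts. It does not compare privacy profiles or cover $L>1$.

Later upper bounds extract a common component from the laws $P_{z_i}$. Examples are the blanket of Balle et al. [1] and the clones of Feldman, McMillan and Talwar [5, 6]. Girgis et al. [7] reduce to homogeneous collections, but keep only about $n/K$ of the records. Su, Cheng and Wang [11] show that the blanket is the best such decomposition. They use (2.1) as a lower bound and leave the worst pair open. Takagi and Liew [12] show that these upper and lower bounds can have different leading constants.

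For two possible records, Shvets [8] proves that the limiting Fisher information is largest at a homogeneous composition, and gives a Chernoff bound for the homogeneous pair. He points out that the former does not settle the worst case at finite $n$. In [9] he analyzes the Poisson limit for $L=1$, where homogeneous pairs need not be worst.

We prove three results. The first two hold for every randomizer of Section 2.1, and their constants do not depend on the randomizer or on the sizes of $\mathcal D$ and $\mathcal Y$.

- **The homogeneous exponent is valid at every $n$** (Theorem 4.1). For $0<\epsilon<\log K$, we have $\delta_n(\epsilon)\le e^{\epsilon-nI(\epsilon)}$, where $I(\epsilon)$ is the exact exponential decay rate of $\delta^h_n(\epsilon)$.
- **A shift of order $1/n$ suffices** (Theorem 5.1). There is an absolute constant $C$ such that, if $R$ is $(\epsilon_0,\delta_0)$-private and $\Delta:=Ce^{\epsilon+\epsilon_0}/n\le\epsilon$, then
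$$\delta_n(\epsilon)\le(1+\Delta)\,\delta_n^h(\epsilon-\Delta)+(1+e^\epsilon)\delta_0.$$
This is a reduction of the kind sought in [15], for every $L$ and for the profile itself.
- **Long bit vectors have a sharp threshold** (Theorem 6.1). For fixed $q$ and $\epsilon$, as $L\to\infty$, privacy sets in at $n=K^{p-q+o(1)}$. We find the limit of $\delta_n(\epsilon)$ across the transition.

All three rest on Proposition 3.1, which bounds an arbitrary pair in terms of independent variables and is exact for homogeneous pairs. We do not compute $C$, and we do not identify the worst homogeneous pair for all parameter values.

## 3 Exchanging two reports

Fix a pair $\mathbf x,\mathbf x'$ and write $\ell_i=\ell_{z_i}$. Let $Y_i,Y_i'\sim P_{z_i}$, $1\le i\le m$, all be independent. To allow for truncation, take functions $k_i$ on $\mathcal Y$ and a number $\alpha$ such that
$$k_i^+\le\ell_i^+,\qquad k_i^-\le\ell_i^-,\qquad \mathsf E\,k_i^+(Y_i)=\alpha\qquad\text{for all }i.\tag{3.1}$$
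The simplest choice is $k_i=\ell_i$ and $\alpha=\alpha_+$. Given weights $\lambda_i>0$, put
$$X_i=\lambda_ik_i(Y_i),\qquad t_i=\lambda_ik_i^+(Y_i'),\qquad V=\sum_iX_i^+,\qquad U=\sum_iX_i^-,\qquad T=V-U.$$
Let $\omega_i=X_i^-/U$ if $U>0$, and $\omega_i=1/m$ otherwise, so that $\sum_i\omega_i=1$. Define
$$\Gamma:=\sum_{i=1}^m\mathsf E\Big[\omega_i\,k_i^+(Y_i')\Big(1-\frac U{V+t_i}\Big)^+\Big],\tag{3.2}$$
where the integrand is zero when $t_i=0$.

**Proposition 3.1.** *Under (3.1), for any positive weights, $\delta\le\alpha_+-\alpha+\Gamma$.*

*Proof.* Let $S$ attain the maximum in (1.1). Let $f(y)$ be the indicator that the counts of $(y,Y_1,\dots,Y_m)$ belong to $S$. Then $\delta=\mathsf E\sum_y\nu(y)f(y)$. For every $i$,
$$\sum_y\nu^\pm(y)f(y)=\mathsf E\big[\ell_i^\pm(Y_i')f(Y_i')\mid Y_1,\dots,Y_m\big].\tag{3.3}$$
Average the positive version of (3.3) with the weights $\omega_i$. Since $0\le f\le1$,
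$$\mathsf E\sum_y\nu^+(y)f(y)\le\alpha_+-\alpha+\sum_i\mathsf E\big[\omega_ik_i^+(Y_i')f(Y_i')\big].\tag{3.4}$$
For the negative version use the weights $X_i^+/V$, with $0/0=0$. Their sum is at most one, so
$$\mathsf E\sum_y\nu^-(y)f(y)\ge\sum_i\mathsf E\Big[\frac{X_i^+}V\,k_i^-(Y_i')f(Y_i')\Big].$$

In the $i$-th term, exchange $Y_i$ and $Y_i'$. This preserves the joint law. It also preserves $f(Y_i')$, which depends only on counts. The term becomes
$$\mathsf E\Big[\frac{t_i\,k_i^-(Y_i)}{V-X_i^++t_i}\,f(Y_i')\Big]=\mathsf E\Big[\omega_i\,k_i^+(Y_i')\,\frac U{V+t_i}\,f(Y_i')\Big],$$
because $X_i^+=0$ whenever $k_i^-(Y_i)>0$, and $\lambda_ik_i^-(Y_i)=\omega_iU$. Subtract the sum of these terms from (3.4), and use $0\le f\le1$ again. $\square$

*Remark.* For a homogeneous pair with $k_i=\ell_z$ and $\lambda_i=1$, equality holds. Indeed, let $V_*$ and $U_*$ be the sums of $\ell_z^+$ and $\ell_z^-$ over the $n$ variables in (2.1). By symmetry,
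$$\Gamma=\mathsf E\big[\ell_z^+(Y_0)(1-U_*/V_*)^+\big]=\tfrac1n\,\mathsf E(V_*-U_*)^+=\delta.$$

*Remark.* Letting another report stand in for the modified one is the idea behind clones [5, 6]. Here it is carried out with an exchangeable pair, in the manner of Stein [10], so no common component is needed. The weights $X_i^+/V$ resemble those of multiple importance sampling [14].

We next remove the denominator from $\Gamma$, at the price of twice the largest summand.

**Lemma 3.1.** *Suppose $\sum_i\lambda_i=1$ and $\lambda_ik_i\le h$ for all $i$, where $h>0$. Then $\Gamma\le\mathsf E(T+2h)^+$.*

*Proof.* Since $t_i\le h$, we have $\Gamma\le\alpha\,\mathsf E(1-U/(V+h))^+$. Let $U_{-i}$ and $V_{-i}$ denote the sums without their $i$-th terms. When $X_i^+>0$, we have $U=U_{-i}$ and $V\ge V_{-i}$. Hence, by independence,
$$\mathsf E(T+2h)^+\ge\sum_i\mathsf E\Big[X_i^+\Big(1-\frac U{V+2h}\Big)^+\Big]\ge\sum_i\lambda_i\alpha\,\mathsf E\Big(1-\frac{U_{-i}}{V_{-i}+2h}\Big)^+.$$
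Finally, $U_{-i}\le U$ and $V_{-i}+2h\ge V+h$. $\square$

**Lemma 3.2.** *Suppose $R$ is $(\epsilon_0,\delta_0)$-private and $\alpha_+>\delta_0$. Put $M=e^{\epsilon_0}$. There are functions $k_i:\mathcal Y\to[-\tau M,M]$ satisfying (3.1) with $\alpha=\alpha_+-\delta_0$, such that*
$$\mathsf E\,k_i(Y_i)=-(\tau-1)(1-\delta_0),\qquad \mathsf E\big(k_i(Y_i)-\ell_i(Y_i)\big)^+\le\tau\delta_0.$$

*Proof.* Since $\nu^+\le P_{x'}$ and $\nu^-\le\tau P_x$,
$$\mathsf E\min(\ell_i^+(Y_i),M)\ge\alpha_+-\delta_0=\alpha,$$
$$\mathsf E\min(\ell_i^-(Y_i),\tau M)\ge\alpha_--\tau\delta_0=\alpha+(\tau-1)(1-\delta_0).$$
Both lower bounds are positive. Multiply each truncated function by a constant in $(0,1]$ so that its mean equals its lower bound. Take the results as $k_i^+$ and $k_i^-$. The last assertion follows from $(k_i-\ell_i)^+\le\ell_i^--k_i^-$. $\square$

## 4 The exponent

Fix $0<\epsilon<\log K$. Pairs $x,x'$ with $\alpha_+=0$ have $\delta=0$, and at least one pair has $\alpha_+>0$. For pairs of the latter kind define
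$$I(x,x',z):=-\log\min_{\lambda\ge0}\sum_yP_z(y)\,e^{\lambda\ell_z(y)}.$$
Let $I(\epsilon)$ be the minimum over these pairs and all $z$. It does not involve $n$.

**Theorem 4.1.** *Let $0<\epsilon<\log K$ and $n\ge2$. For any pair of collections with $\alpha_+>0$, writing $I_i=I(x,x',z_i)$,*
$$\delta\le\alpha_-\exp\Big(-\min_iI_i-\sum_{i=1}^mI_i\Big).\tag{4.1}$$
*Consequently*
$$\delta_n(\epsilon)\le e^{\epsilon-nI(\epsilon)}\quad\text{for all }n\ge2,\qquad\text{while}\qquad\lim_{n\to\infty}\tfrac1n\log\delta_n^h(\epsilon)=-I(\epsilon).$$

*Proof.* The variable $\ell_i=\ell_i(Y_i)$ has negative mean and takes a positive value. Its moment generating function is therefore minimized at some $\lambda_i>0$. Use these weights, with $k_i=\ell_i$. The derivative vanishes at $\lambda_i$, so
$$\mathsf E\big[\ell_i^+e^{\lambda_i\ell_i}\big]=\mathsf E\big[\ell_i^-e^{\lambda_i\ell_i}\big]\le\mathsf E\,\ell_i^-\cdot\mathsf E\,e^{\lambda_i\ell_i}=\alpha_-e^{-I_i}.$$
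The inequality holds because a nonincreasing and a nondecreasing function of one variable have nonpositive covariance.

The factor $(1-U/(V+t_i))^+$ is at most one and vanishes unless $T+t_i>0$. It is thus at most $e^{T+t_i}$. By Proposition 3.1,
$$\delta\le\sum_i\mathsf E[\omega_ie^T]\;\alpha_-e^{-I_i}\le\alpha_-e^{-\min_iI_i}\,\mathsf E\,e^T.$$
This is (4.1), and $\alpha_-\le e^\epsilon$ gives the bound on $\delta_n$.

For a triple attaining $I(\epsilon)$, formula (2.1) gives $\delta_n^h(\epsilon)\ge u\,\mathsf P[\frac1n\sum_i\ell_z(Y_i)>u]$ for every $u>0$. Apply Cramér's theorem and let $u\downarrow0$. The rate function is continuous at $0$ because $\ell_z$ takes both signs. This proves the limit. $\square$

## 5 Nearly maximal collections

Theorem 4.1 does not capture subexponential factors. To compare the profiles themselves, we compare $\Gamma$ with an average of identically distributed variables. The estimates for bounded sums that we use, including the absolute constants $c_0,C_0$ and the decreasing function $G$, are collected in Section 7.

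### 5.1 Choosing the weights

Let $\bar k_i$ be the average of $m$ independent copies of $k_i(Y_i)$.

**Proposition 5.1.** *There is an absolute constant $C_1$ with the following property. Suppose the $k_i$ take values in an interval of length $B$, and that $\mathsf E\,k_i^+(Y_i)=\alpha>0$ and $\mathsf E\,k_i(Y_i)=-\gamma$ for all $i$. Put $\eta=B/m$. If $\gamma\ge C_1\eta$, then for suitable weights*
$$\Gamma\le H:=\max_i\mathsf E(\bar k_i+C_1\eta)^+.$$

*Proof.* Take $C_1=2D$, where $D\ge21+12C_0$ is an absolute constant to be fixed at the end. Each $k_i$ takes both signs, so $|k_i|\le B$ and $\gamma\le B$. In particular $m\ge2D$. Put
$$\theta=\gamma-D\eta\ge D\eta,\qquad \xi_i=k_i(Y_i)+\gamma,\qquad \bar\xi_i=\bar k_i+\gamma,\qquad \Lambda_i(t)=\log\mathsf E\,e^{t\xi_i}.$$
Then
$$H=\max_i\mathsf E(\bar\xi_i-\theta+D\eta)^+.\tag{5.1}$$
The variable $\xi_i$ is centered and $\max\xi_i>\gamma>\theta$. Hence there is $\mu_i>0$ with $\Lambda_i'(\mu_i)=\theta$. Let $J_i=\mu_i\theta-\Lambda_i(\mu_i)$. Relabel so that $\mu_1$ is the smallest of the $\mu_i$, and put $c_1=c_0/12$.

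**Case 1: $\mu_1B\le c_1$.** Cap the tilts by setting $\hat\mu_i=\min(\mu_i,4\mu_1)$. If $\hat\mu_i=\mu_i$, put $\hat\xi_i=\xi_i$. Otherwise put $\hat\xi_i=\xi_i\pm s_i$, with an independent fair sign, where $s_i\in[0,B]$ solves
$$\Lambda_i'(4\mu_1)+s_i\tanh(4\mu_1s_i)=\theta.$$
A solution exists because $0\le\Lambda_i'(4\mu_1)<\theta$ and $B\tanh(4\mu_1B)\ge\mu_1B^2\ge\Lambda_1'(\mu_1)=\theta$.

Each $\hat\xi_i$ is centered, has range at most $3B$, and has mean $\theta$ under the tilt $\hat\mu_i$. Let $\hat J_i=\hat\mu_i\theta-\log\mathsf E\,e^{\hat\mu_i\hat\xi_i}$. For a capped index, (7.2) and $c_0\le\log2$ give
$$\hat J_i\ge2\mu_1\theta\,e^{-12\mu_1B}\ge\mu_1\theta\ge J_1.$$
So $\min_i\hat J_i=J_j$ for some uncapped index $j$.

Choose $\lambda_i=\hat\mu_i/\sum_l\hat\mu_l\le4/m$, and let $S=\sum_i\lambda_i\hat\xi_i$. Under the tilt $\sum_l\hat\mu_l$, this sum has mean $\theta$ and exponent $\sum_i\hat J_i\ge mJ_j$. Its summands have range at most $b=3B\max_i\lambda_i$, where
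$$b\le12\eta\le\theta,\qquad b\sum_l\hat\mu_l\le12\mu_1B\le c_0.$$
By Lemma 3.1 with $h=4\eta$, Jensen's inequality for the added signs, and Lemma 7.1,
$$\Gamma\le\mathsf E(S-\gamma+8\eta)^+\le\mathsf E(S-\theta-C_0b)^+\le\theta\,G(mJ_j).$$
Now apply the other half of Lemma 7.1 to $\bar\xi_j$, with range $\eta$ and tilt $m\mu_j$. This is allowed because $\mu_jB\le4c_1\le c_0$. It gives
$$\theta\,G(mJ_j)\le\mathsf E(\bar\xi_j-\theta+C_0\eta)^+\le H.$$

**Case 2: $\mu_1B>c_1$.** Choose $\lambda_i=\mu_i$, and put
$$b_i=\mu_iB>c_1,\qquad \bar b=\frac1m\sum_ib_i,\qquad N=\theta/\eta\ge1.$$
Implied constants below are absolute and do not depend on $D$. Since $\bar b>c_1$, constant factors can be absorbed into $e^{O(\bar b)}$. We show that
$$H\ge\eta N^{-1/2}\exp\Big(-\sum_iJ_i-O(\bar b)\Big),\tag{5.2}$$
$$\Gamma\le\eta N^{-1/2}\exp\Big(-\sum_iJ_i-D\bar b+O(\bar b)\Big).\tag{5.3}$$
A large enough $D$ then completes the proof.

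*The lower bound (5.2).* Fix $i$, and tilt each of the $m$ copies in $\bar\xi_i$ by $\mu_i$. Under the tilted law $\tilde{\mathsf P}$, the variable $W=(\bar\xi_i-\theta)/\eta$ is a sum of centered independent terms of range at most one. By (7.2), its variance $s^2$ is at most $Ne^{b_i}/b_i$.

If $s\le10$, Chebyshev's inequality gives $\tilde{\mathsf P}[|W|\le20]\ge3/4$. If $s>10$, then (7.3) gives $\tilde{\mathsf P}[|W|\le10]\ge(20\varphi(1)-2)/s\ge2/s$. Since $d\mathsf P/d\tilde{\mathsf P}=e^{-mJ_i-b_iW}$, it follows from (5.1) that
$$H\ge\eta\,\mathsf E(W+21)^+\ge\eta\,e^{-mJ_i-20b_i}\,\tilde{\mathsf P}[|W|\le20]\ge\eta N^{-1/2}e^{-mJ_i-O(b_i)}.$$
The geometric mean over $i$ gives (5.2).

*The upper bound (5.3).* Now let $\tilde{\mathsf P}$ have density $e^T/\mathsf E\,e^T$. All the variables remain independent, and the $Y_i'$ keep their laws. We have $\mathsf E\,e^T=\exp(-\sum_iJ_i-D\bar b)$ and $\Gamma=Q\cdot\mathsf E\,e^T$, where
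$$Q=\sum_i\tilde{\mathsf E}\Big[\omega_i\,k_i^+(Y_i')e^{t_i}\cdot\frac{(T+t_i)^+}{U+T+t_i}\,e^{-(T+t_i)}\Big].$$
It remains to prove $Q\le e^{O(\bar b)}\eta N^{-1/2}$. Put $\alpha'=\mathsf E\,k_i^-(Y_i)=\alpha+\gamma\ge\theta$. The tilted mean of $k_i(Y_i)$ is $\theta-\gamma<0$, so
$$\mathsf E\big[k_i^+(Y_i')e^{t_i}\big]\le\mathsf E\big[k_i^-(Y_i)e^{X_i}\big]\le\alpha'.\tag{5.4}$$

At least $3m/4$ indices have $b_i\le4\bar b$. Choose among them two disjoint sets $E_1,E_2$, each of size at least $m/4$. For a set of indices $E$, write $T_E$ and $U_E$ for the sums restricted to $E$. We need two estimates for $E\in\{E_1,E_2\}$.

First, by (7.2), the tilted variance of $T_E$ is at least $\sum_{j\in E}\mu_j\theta e^{-b_j}\ge c_1Ne^{-4\bar b}/4$. Its summands have range at most $4\bar b$. By (7.3), it falls in any unit interval with probability at most $e^{O(\bar b)}N^{-1/2}$. Let $\psi(u)=(1+u)e^{-u}$ for $u>0$, and $\psi(u)=0$ otherwise. Summing over unit intervals gives
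$$\sup_u\tilde{\mathsf E}\,\psi(T_E+u)\le e^{O(\bar b)}N^{-1/2}.\tag{5.5}$$

Second, for $j\in E$ we have $X_j^-\le4\bar b$ and $\tilde{\mathsf E}X_j^-\ge e^{-4\bar b}\mu_j\alpha'$. From $1-e^{-v}\ge ve^{-v}$ and independence,
$$\tilde{\mathsf E}\,e^{-uU_E}\le e^{-uN'}\quad(0\le u\le1),\qquad N':=\tfrac14c_1e^{-8\bar b}\alpha'/\eta.$$
Since $1/(1+v)\le\int_0^1e^{-uv}\,du$ for $v\ge0$, we obtain
$$\tilde{\mathsf E}\,\frac1{1+U_E}\le\frac1{N'},\qquad\tilde{\mathsf P}[U=0]\le e^{-N'}\le(N')^{-3/2}.\tag{5.6}$$

By (5.4), (5.6) and $\alpha'\ge\theta$, the event $U=0$ contributes at most $\alpha'(N')^{-3/2}\le e^{O(\bar b)}\eta N^{-1/2}$ to $Q$.

On $U>0$, use $u/(U+u)\le(1+u)/(1+U)$ for $u>0$. For $i\notin E_1$, the $i$-th integrand in $Q$ is then at most
$$\frac{X_i^-}{U_{E_1^c}}\cdot k_i^+(Y_i')e^{t_i}\cdot\frac{\psi(T+t_i)}{1+U_{E_2}},$$
with $0/0=0$. Only $\psi(T+t_i)$ depends on $(Y_j)_{j\in E_1}$. Integrate these variables using (5.5), and then $Y_i'$ using (5.4). The fractions $X_i^-/U_{E_1^c}$ sum to at most one over $i\notin E_1$. By (5.6), these indices therefore contribute at most
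$$e^{O(\bar b)}N^{-1/2}\,\alpha'/N'=e^{O(\bar b)}\eta N^{-1/2}.$$
The indices $i\in E_1$ are treated in the same way with $E_1$ and $E_2$ interchanged. This proves (5.3). $\square$

### 5.2 Bounding the privacy profile

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds. Let $R$ be $(\epsilon_0,\delta_0)$-private, let $n\ge2$, and suppose $\Delta:=Ce^{\epsilon+\epsilon_0}/n\le\epsilon$. Then*
$$\delta_n^h(\epsilon)\le\delta_n(\epsilon)\le(1+\Delta)\,\delta_n^h(\epsilon-\Delta)+(1+e^\epsilon)\,\delta_0.$$
*For bit vectors, one may take $e^{\epsilon_0}=(p/q)^L$ and $\delta_0=0$.*

*Proof.* Take $C=8(C_1+1)$ and fix a pair of collections. The upper bound is trivial if $\delta_0\ge1/2$ or $\alpha_+\le\delta_0$. Otherwise take the $k_i$ of Lemma 3.2, with $B=(1+\tau)e^{\epsilon_0}$. Then $\eta=B/m\le4\tau e^{\epsilon_0}/n$, so $\Delta\ge2(C_1+1)\eta$ and
$$\gamma=(\tau-1)(1-\delta_0)\ge\epsilon/2\ge C_1\eta.$$
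By Propositions 3.1 and 5.1, $\delta\le\delta_0+\mathsf E(\bar k_i+C_1\eta)^+$ for some $i$.

Including one more independent copy changes the average $\bar k_i$ by at most $B/n\le\eta$. By Lemma 3.2, replacing $k_i$ by $\ell_i$ then costs at most $\tau\delta_0$. Let $\bar u$ and $\bar v$ be the averages of $P_x/P_{z_i}$ and $P_{x'}/P_{z_i}$ over the same $n$ independent draws from $P_{z_i}$. We have shown that
$$\delta\le(1+\tau)\delta_0+\mathsf E(\bar v-\tau\bar u+\Delta)^+.$$
Put $\tau'=e^{\epsilon-\Delta}$. Since $\tau\ge(1+\Delta)\tau'$,
$$(\bar v-\tau\bar u+\Delta)^+\le(\bar v-\tau'\bar u)^++\Delta\,(1-\tau'\bar u)^+.$$
By (2.1), both positive parts on the right have expectation at most $\delta_n^h(\epsilon-\Delta)$. The second corresponds to the homogeneous pair in which $x$ is replaced by $z_i$. $\square$

*Remark.* The constant $C$ cannot be taken arbitrarily small. For $L=1$ and $q=1/n$, Shvets [9, Theorems 3.3 and A.1] shows that $\delta_n(0)\to0.4657\ldots$, whereas $\delta_n^h(0)\to e^{-1}$. In this example $e^{\epsilon_0}=n-1$. If the theorem held with a small $C$, we could take $\epsilon=2C$ and deduce $\delta_n(0)-(e^{2C}-1)\le(1+2C)\delta_n^h(0)$, contradicting these limits.

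## 6 Bit vectors

### 6.1 An explicit bound

Let $W_j$ denote a product of $j$ independent factors, each equal to $p/q$ with probability $q$ and to $q/p$ with probability $p$. Then $\mathsf EW_j=1$ and $\mathsf EW_j^2=\beta^j$, where $\beta=p^2/q+q^2/p$.

Given $x,x',z$, let $a$ count the positions where only $x'$ differs from $z$, let $b$ count those where only $x$ does, and let $c$ count those where both do. Under $P_z$,
$$\ell_z\overset d=W_c\,(W_a'-\tau W_b''),\tag{6.1}$$
where the three products are independent. Hence $\delta_n^h(\epsilon)$ and $I(\epsilon)$ are found by examining the triples with $a+b+c\le L$, however large $n$ is.

**Corollary 6.1.** *Let $\chi=\beta^L-1$ and $u=1-e^{-\epsilon}$. For bit vector randomization with any $L\ge1$, $0<q<1/2$, $n\ge2$ and $\epsilon>0$,*
$$\delta_n(\epsilon)\le\exp\Big(\epsilon-\frac{nu^2}{2\chi+2Ku/3}\Big).$$
*For no $L$ and $q$ can $\chi$ be replaced by a smaller number.*

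*Proof.* We may assume $\epsilon<\log K$, since otherwise $\delta_n(\epsilon)=0$. By (6.1),
$$\mathsf{Var}\,\ell_z=\beta^c\big[(\beta^a-1)+\tau^2(\beta^b-1)\big]+(\tau-1)^2(\beta^c-1)\le\tau^2(\beta^{a+b+c}-1)\le\tau^2\chi.$$
Also $\mathsf E\,\ell_z=-\tau u$ and $\ell_z-\mathsf E\,\ell_z\le K+\tau-1\le\tau K$. Bernstein's bound on the moment generating function gives $I(\epsilon)\ge u^2/(2\chi+2Ku/3)$, and Theorem 4.1 applies.

For $(a,b,c)=(L,0,0)$, the variable $\ell_z$ is distributed as $W_L-\tau$. Its exponent is $(1+o(1))\epsilon^2/(2\chi)$ as $\epsilon\to0$. A smaller constant would therefore contradict the limit in Theorem 4.1. $\square$

*Remark.* For a fixed randomizer and $n\to\infty$, the corresponding variance in the blanket bound is $\max_{x,x'}\sum_y(P_{x'}(y)-P_x(y))^2/\min_zP_z(y)$; see [12]. Taking opposite vectors shows that this is at least $2[(p^2+q^2)^L-(2pq)^L]/q^L$. Its ratio to $\chi$ grows exponentially in $L$, because $(p^2+q^2)/q>\beta$.

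### 6.2 Long vectors

When $n$ is much smaller than $K$, the truncation in Proposition 3.1 becomes useful. Write $\Phi$ for the standard normal cdf.

**Theorem 6.1.** *Fix $0<q<1/2$, $\epsilon\ge0$ and $t\in\mathbb R$. Let $L\to\infty$ with*
$$\frac{\log n}{\log(p/q)}=(p-q)L+2t\sqrt{pqL}+o(\sqrt L).$$
*Then $\delta_n(\epsilon)\to1-\Phi(t)$. The same limit is attained by a collection of identical vectors in which one vector is replaced by its opposite.*

*Proof.* Let $S_j$ be a random walk with steps $+1$ and $-1$ of probabilities $p$ and $q$. If $x$ and $z$ differ in $j$ positions, then under $P_x$ the ratio $P_x/P_z$ is distributed as $(p/q)^{S_j}$.

For the upper bound put $M=ne^{-L^{1/4}}$ and $w=\log M/\log(p/q)$. For large $L$, the randomizer is $(\log M,\delta_0)$-private with $\delta_0=\max_{j\le L}\mathsf P[S_j>w]$. Since $\mathsf E(q/p)^{S_j}=1$, Markov's inequality gives $\mathsf P[S_j<-L^{1/4}]\le(q/p)^{L^{1/4}}$ for every $j$. Independence of increments and the central limit theorem now give
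$$\delta_0\le\frac{\mathsf P[S_L>w-L^{1/4}]}{1-(q/p)^{L^{1/4}}}\longrightarrow1-\Phi(t).$$

Consider any pair of collections at $\tau=1$. Either $\delta\le\alpha_+\le\delta_0$, or Lemma 3.2 supplies centered $k_i$ with $|k_i|\le M$ and $\mathsf E\,k_i^2\le2M$. In the second case apply Proposition 3.1 and Lemma 3.1 with $\lambda_i=1/m$. Altogether,
$$\delta_n(\epsilon)\le\delta_n(0)\le\delta_0+\frac{2M}m+\sqrt{\frac{2M}m}=\delta_0+o(1).$$

For the lower bound let $\mathbf x=(x,\dots,x)$, and let $x'$ be the opposite of $x$. Consider the event that some report $y$ has $P_{x'}(y)/P_x(y)>ne^{L^{1/4}}$. Under $\mathbf x$, its probability is at most $e^{-L^{1/4}}$, by Markov's inequality and a union bound. Under $\mathbf x'$, the modified record alone produces such a report with probability $1-\Phi(t)+o(1)$. Now use (1.1). $\square$

### 6.3 A single bit

For completeness, we note that the pointwise comparison of [15] follows from a classical fact, without its restriction on the distance from the mean.

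Let $L=1$, and let $Z_j\sim Bin(j,p)+Bin(n-j,q)$ be the number of reported ones when $j$ records equal one. Put $\rho_j(s)=\mathsf P[Z_j=s]/\mathsf P[Z_j=s-1]$ and $e_j=\mathsf EZ_j$. Take any $d>0$ for which $s_0=\lceil e_0-d-2\rceil\ge1$, and put $s=\lceil e_j-d\rceil$. Then $\rho_j(s)\le\rho_0(s_0)$. In [15] this is stated for $d>\sqrt{npq}+1$.

To see it, reweight the law of $Z_j$ by $r^{Z_j}$, where $r=1/\rho_j(s)$. The result is again a sum of independent Bernoulli variables, and by log-concavity both $s-1$ and $s$ are modes. Darroch [3] proved that every mode of such a sum is within one of its mean. So the mean has changed by at least $-d-1$. Directly, the change is
$$j\,\frac{pq(r-1)}{q+pr}+(n-j)\,\frac{pq(r-1)}{p+qr}\le n\,\frac{pq(r-1)}{p+qr}=\frac{nqr}{p+qr}-e_0.$$
Thus $nqr/(p+qr)\ge e_0-d-1>s_0$, which gives $\rho_j(s)=1/r<(n-s_0)q/(s_0p)<\rho_0(s_0)$.

## 7 Bounded sums: properties

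Let $S$ be a nonconstant sum of independent centered variables, each of **range** (maximum minus minimum) at most $b$. Put $\Lambda(t)=\log\mathsf E\,e^{tS}$. The **tilt** $\lambda>0$ is the law with density $e^{\lambda S-\Lambda(\lambda)}$. Under it, $S$ has mean $\theta=\Lambda'(\lambda)$ and variance $\sigma^2=\Lambda''(\lambda)$. Its **exponent** is $J=\lambda\theta-\Lambda(\lambda)$. We have
$$\theta=\int_0^\lambda\Lambda''(t)\,dt,\qquad J=\int_0^\lambda t\Lambda''(t)\,dt,\qquad|\Lambda'''|\le b\Lambda''.\tag{7.1}$$
Any two values of $\Lambda''$ on $[0,\lambda]$ therefore differ by a factor of at most $e^{\lambda b}$, and
$$e^{-\lambda b}\theta\le\lambda\sigma^2\le e^{\lambda b}\theta,\qquad J\ge\tfrac12\lambda\theta e^{-\lambda b}.\tag{7.2}$$

We use the Berry–Esseen inequality, whose constant is less than one, and its nonuniform version due to Bikelis [2]. For a sum $W$ of independent centered variables of range at most $b$, with variance $s^2>0$, they give
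$$\big|\mathsf P[W\le st]-\Phi(t)\big|\le\frac bs\,\min\Big\{1,\frac{C'}{(1+|t|)^3}\Big\}\tag{7.3}$$
with an absolute constant $C'$.

Let $Z$ be standard normal with density $\varphi$. Define the decreasing functions
$$\Psi(r)=\mathsf E(Z-r)^+,\qquad G(J)=\Psi(\sqrt{2J})/\sqrt{2J}.$$
The next lemma is an application of the standard method of tilting followed by normal approximation [4, 13]. Using $\sqrt{2J}$ with a shifted threshold follows the binomial inequalities of Zubkov and Serov [16].

**Lemma 7.1.** *There are absolute constants $0<c_0\le\log2$ and $C_0>0$ such that, whenever $\lambda b\le c_0$ and $\theta\ge b$,*
$$\mathsf E(S-\theta-C_0b)^+\le\theta\,G(J)\le\mathsf E(S-\theta+C_0b)^+.$$

*Proof.* Rescale so that $b=1$. Put $\rho=\lambda\sigma$ and $\kappa=\lambda+1/\sigma=(1+\rho)/\sigma$. By (7.2), $\sigma^2\ge1/(2c_0)$, so $\kappa\le c_0+\sqrt{2c_0}$.

Let $g(r)=e^{r^2/2}\Psi(r)=\int_0^\infty ue^{-ru}\varphi(u)\,du$. On $r\ge0$, the function $g$ decreases, $r^2g(r)$ increases, and $g(r)\asymp(1+r)^{-2}$. By (7.1), $\theta=\lambda\sigma^2e^{O(\lambda)}$ and $\sqrt{2J}=\rho e^{O(\lambda)}$. Hence
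$$e^J\,\theta\,G(J)=\sigma g(\rho)\,e^{O(\lambda)}.\tag{7.4}$$

Let $|c|\kappa\le1$ and $W=S-\theta$. Changing to the tilted law,
$$e^J\,\mathsf E(S-\theta-c)^+=\tilde{\mathsf E}\big[(W-c)^+e^{-\lambda W}\big].$$
The function $w\mapsto(w-c)^+e^{-\lambda w}$ has Lipschitz constant at most $e$ and total variation at most $2/\lambda$. Integrating by parts and using (7.3), we may replace $W$ by $\sigma Z$ with an error of
$$O(\min\{1,1/\rho\})=O(\kappa\sigma g(\rho)).$$
The Gaussian expectation equals $\sigma e^{\rho^2/2}\Psi(\rho+c/\sigma)$.

The function $-(\log\Psi)'=(1-\Phi)/\Psi$ is positive and continuous, and is asymptotic to its argument at $+\infty$. It is therefore comparable to $1+\rho$ on $[\rho-1,\rho+1]$. Since $|c|/\sigma\le1$, we get $\Psi(\rho+c/\sigma)/\Psi(\rho)=e^{-\vartheta c\kappa}$, where $\vartheta$ lies between two positive absolute constants. With (7.4), once $\kappa$ is below an absolute constant,
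$$\log\frac{\mathsf E(S-\theta-c)^+}{\theta\,G(J)}=-\vartheta c\kappa+O(\kappa),$$
uniformly over $|c|\kappa\le1$. Choose $C_0$ so that the first term dominates the error at $c=\pm C_0$. Then choose $c_0$ small enough that $\kappa$ is below the required constant and $C_0\kappa\le1$. $\square$
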